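# Distortion Exponents for One-Shot Transmission of Correlated Samples with Limited Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sensors each hold one sample of a correlated Gaussian or uniform pair. They transmit over a non-coherent Gaussian channel with unlimited bandwidth and limited mean energy. We bound the high-energy exponents of the mean squared errors when the noiseless feedback has limited entropy. The lower bounds on distortion hold for all protocols, with any number of rounds, and the upper bounds come from a two-round protocol. For one sensor with energy $\mathcal E$ and $B\ge\ln2$ nats of feedback, the optimal distortion is, to first order in the exponent,

$$\exp\left(-2\min\{\mathcal E/N_0,\ B+\kappa\,\mathcal E/N_0\}\right),\qquad \kappa=\tfrac{3-\sqrt5}{2}.$$

For two sensors, we find the exponent region at sufficiently high correlation. We also find it at fixed correlation, provided that either the forward channels or the feedback links are separate. With one bit of feedback, we find the best exponent of either sample at every correlation level. At intermediate correlation the joint region is bounded but not determined.

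**Index Terms:** joint source-channel coding, limited feedback, correlation, multiple-access channel, non-coherent detection.

## I. Introduction

A sensor that wakes up rarely must encode each measurement by itself. It may spread that measurement over many signal dimensions, but it has little energy. Feedback from the collecting node can greatly reduce the error. We ask how much feedback is needed for a given reduction.

Consider first one unit-variance Gaussian sample, sent with mean energy $\mathcal E$ in white noise of density $N_0$. Goblick's bound [2] is

$$D\ge e^{-2\mathcal E/N_0},\tag{1}$$

and it is attained on a coherent channel with unlimited feedback [3]. Without feedback, for a bounded parameter and an energy limit on each signal, the best exponential order is $e^{-\mathcal E/3N_0}$ [4].

Ünsal and Knopp [1] adapted the Yamamoto–Itoh scheme [5] to non-coherent detection. Their receiver returns the whole decoded index, about $\mathcal E/2N_0$ nats, and their distortion approaches the order $e^{-\mathcal E/N_0}$. They found that a third round of their protocol does not close the remaining 3 dB gap. They also extended (1) to two correlated sensors on sum and parallel channels. Those bounds do not depend on the amount of feedback.

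Energy–distortion tradeoffs with unlimited feedback are studied in [6], [7], and two-sensor bounds without feedback in [8]. For digital messages, Forney [9] and Viterbi [10] gave achievable error exponents with repeat requests. Mirghaderi, Goldsmith and Weissman [11] gave non-matching bounds with rate-limited feedback. An analog sample adds a difficulty: errors of different sizes have different costs, so a converse must cover every way of protecting its digits unequally.

### A. Outline and Contributions

Section II gives the models. Sections III and IV prove lower bounds on distortion that charge for feedback. Section V gives a protocol, and Section VI identifies where it is optimal. Section VII evaluates the remaining gap in the symmetric one-bit case. The longer proofs are in the Appendix.

The main consequences, all to first order in the exponent, are these.

- For one sensor, one feedback bit gives $D=e^{-(3-\sqrt5)\mathcal E/N_0}$. No protocol with $o(\mathcal E/N_0)$ nats of feedback does better.
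- The 3 dB gap can be closed in two rounds. The feedback necessary and sufficient for this is $\frac{\sqrt5-1}{2}\,\mathcal E/N_0$ nats.
- At fixed correlation on parallel channels, a broadcast feedback link is worth no more than its best division into two private links.
- For two sensors with equal energies and equal private links, the feedback needed to reach the bounds of [1] is not monotone in the correlation.

## II. Model Descriptions

### A. Channel models

As in [1], the outputs of the sum channel and of the parallel channels are, respectively,

$$Y_i=X_{1,i}e^{j\phi_{1,i}}+X_{2,i}e^{j\phi_{2,i}}+Z_i,\qquad Y_{m,i}=X_{m,i}e^{j\phi_{m,i}}+Z_{m,i},$$

for $m=1,2$ and $i=1,\dots,N$. The length $N$ is finite but arbitrary. The phases are i.i.d., uniform and unknown. The noise is i.i.d. circular Gaussian with variance $N_0$ per output, and from now on $N_0=1$. The other sensor's index is written $m'$.

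After use $i$, the receiver sends sensor $m$ a symbol $F_{m,i}$ from a countable alphabet, computed from all outputs so far. The input $X_{m,i}$ depends on the sample $U_m$ and on $F_m^{i-1}$. All terminals may use an independent random seed. Put

$$\mathcal E_m=\sum_i\mathbb E|X_{m,i}|^2,\qquad D_m=\mathbb E(U_m-\hat U_m)^2 .$$

Feedback is measured by the entropy of the entire sequence $\mathbf F_m$, so its timing is charged too.

### B. Source models

We use source model I of [1]:

$$U_2=\rho U_1+\sqrt{1-\rho^2}\,U_2',\qquad 0\le\rho<1 .$$

Here $U_1,U_2'$ are independent, and are either both standard normal or both uniform on $(-\sqrt3,\sqrt3)$. All results hold in both cases.

Let $n\to\infty$ be a scale parameter, and let $1-\rho^2=\zeta e^{-2n\gamma}$ with fixed $\zeta\in(0,1]$ and $\gamma\ge0$. Thus $\gamma=0$ means fixed correlation. In general the samples share about $n\gamma$ leading nats.

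Fix $E_1,E_2>0$, put $E=E_1+E_2$, and fix $b_1,b_2\ge0$ and $b$ with $\max(b_1,b_2)\le b\le b_1+b_2$. A nonnegative pair $(r_1,r_2)$ is *achievable* if some sequence of protocols has

$$\mathcal E_m\le nE_m+o(n),\qquad H(\mathbf F_m)\le nb_m+o(n),\qquad H(\mathbf F_1,\mathbf F_2)\le nb+o(n),$$

and $D_m\le e^{-2nr_m+o(n)}$ for $m=1,2$. *Separate links* correspond to $b=b_1+b_2$, and a *broadcast link* to $b=b_1=b_2$. In this notation the bounds of [1] are

$$r_m\le E,\qquad r_m\le\gamma+E_m,\qquad r_1+r_2\le\gamma+E .\tag{2}$$

### C. Discussion

Throughout,

$$\sigma=\tfrac{\sqrt5-1}{2}\approx0.618,\qquad \kappa=\sigma^2=1-\sigma\approx0.382 .$$

Informally, these constants arise as follows. Suppose that a single sensor checks the leading $nb$ nats of the receiver's decision and leaves $nq$ nats unchecked. With orthogonal signals and repeat requests, the unchecked part is wrong with probability about $e^{-2n(E-\sqrt{Eq})}$ [9], [10]. Such an error costs $e^{2nq}$ times the quantization distortion. The two effects balance when $q=E-\sqrt{Eq}$, that is, when $q=\kappa E$.

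## III. Distortion Bounds in Sum and Parallel Channels

**Theorem 1.** *On either channel, every achievable pair satisfies, for $m=1,2$,*

$$r_m\le b+\kappa E,\tag{3}$$

$$3r_m+r_{m'}\le\gamma+3(b+\kappa E),\tag{4}$$

$$r_m\le\gamma+b_m+\kappa E_m .\tag{5}$$

### A. A basic inequality

Consider the following real system. The encoder's variable $\Omega$, the receiver's variable $S$ and the noise $Z$ are independent, and the $Z_i$ are i.i.d. $\mathcal N(0,\frac12)$. Let

$$X_i=x_i(\Omega,F^{i-1}),\qquad Y_i=X_i+Z_i,\qquad F_i=f_i(Y^i,S),$$

with $\mathbb E\|X\|^2$ and $H(F)$ finite. The receiver observes $O=(Y,S)$. It estimates a function $U$ of $\Omega$, uniform on $[0,1)$, by $\hat U\in[0,1]$ with mean squared error $D$.

Introduce an observer who sees the feedback and a weaker signal in the *same* noise:

$$V=\sigma X+Z,\qquad T=(V,F).$$

Since $Y_i=V_i+(1-\sigma)X_i$, the variables $(\Omega,S,V^{i-1})$ determine $X_i$ recursively. Hence

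$$I(\Omega,S;V)\le\sum_i\tfrac12\ln(1+2\kappa\,\mathbb EX_i^2),$$

and therefore

$$I(\Omega;T)\le H(F)+\kappa\,\mathbb E\|X\|^2 .\tag{6}$$

The same calculation for $Y$, together with the Shannon lower bound, gives

$$\tfrac12\ln\frac1{2\pi eD}\le I(\Omega;O)\le\mathbb E\|X\|^2 .\tag{7}$$

**Lemma 1.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that every system of this form satisfies*

$$(1-\epsilon)\ln\frac1D+I(\Omega;O)\le\frac{3}{1-\epsilon}\,I(\Omega;T)+C_\epsilon .$$

The proof is in Appendix I. Below, $\Xi$ denotes the phases and the seed.

### B. High correlation

Condition on $\Xi$. Take $\Omega=(U_1,U_2)$, $F=(\mathbf F_1,\mathbf F_2)$ and $S$ constant. Let $X$ list the real and imaginary parts of all noiseless received signals.

After averaging over $\Xi$, the energy of $X$ is $\mathcal E_1+\mathcal E_2$. On the sum channel the cross terms vanish, because $\phi_{1,i}$ is uniform and independent of $(X_{1,i},X_{2,i},\phi_{2,i})$.

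The density of $U_m$ is at most 1 in both source models. Applying its distribution function to $U_m$ and $\hat U_m$ therefore gives $U$ and $\hat U$ without increasing the error. Apply Lemma 1 and (6), then average over $\Xi$ using Jensen's inequality:

$$(1-\epsilon)\ln\frac1{D_m}+I(U_1,U_2;Y\mid\Xi)\le\frac{3n(b+\kappa E)}{1-\epsilon}+o(n).$$

We have $h(U_m)\ge0$ and $h(U_1,U_2)=\frac12\ln(1-\rho^2)+O(1)$. The Shannon lower bound thus gives

$$I(U_1,U_2;Y\mid\Xi)\ge n\max\{r_m,\ r_1+r_2-\gamma\}-o(n).$$

Letting $n\to\infty$ and then $\epsilon\to0$ proves (3) and (4).

### C. Low correlation

Appendix II constructs a variable $U_0$ given which $U_1$ and $U_2$ are independent. Their conditional densities are at most $\beta(U_0)$, where

$$\mathbb E\ln\beta(U_0)\le n\gamma+O(1).\tag{8}$$

Condition on $(\Xi,U_0)$. Take $\Omega=U_m$ and $F=\mathbf F_m$. Let $X$ be sensor $m$'s rotated signal, and $Z$ the noise on its channel. Let $S$ consist of $U_{m'}$ and, for parallel channels, the other channel's noise.

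From $(Y^i,S)$ one can recursively compute the other sensor's inputs, the actual outputs and both feedback sequences. So this is a system of the required form. Call its observer's variable $T_m$.

The conditional distribution function of $U_m$ is $\beta(U_0)$-Lipschitz. Lemma 1, (7), (8) and Jensen's inequality give

$$(3-2\epsilon)\,n(r_m-\gamma)\le\frac3{1-\epsilon}\,I(U_m;T_m\mid\Xi,U_0)+o(n).\tag{9}$$

By (6), the information on the right is at most $n(b_m+\kappa E_m)+o(n)$. This proves (5) and completes the proof of Theorem 1. ∎

## IV. A Further Bound in Parallel Channels

On a broadcast link, (5) allows each sensor the full benefit of the feedback. One might try to realize this by broadcasting the modular sum of the two decoded indices. The next bound rules out any such gain at fixed correlation.

**Theorem 2.** *On parallel channels, every achievable pair satisfies*

$$r_1+r_2\le2\gamma+b+\kappa E .\tag{10}$$

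*Proof.* Let $T$ be the observer's variable for the joint system of Section III-B. On parallel channels, both $T_1$ and $T_2$ are functions of $T$. The samples are independent given $(\Xi,U_0)$, so by (6),

$$\sum_m I(U_m;T_m\mid\Xi,U_0)\le I(U_1,U_2;T\mid\Xi,U_0)\le n(b+\kappa E)+o(n).$$

Add the two instances of (9), and let $n\to\infty$ and then $\epsilon\to0$. ∎

## V. A Two-Way Protocol with Non-Coherent Detection

In units of $n$ nats, each sample is resolved to $c$ shared and $p_m$ private nats. Sensor $m$ checks $t_m$ of the shared nats and $v_m$ of its private ones.

**Theorem 3.** *Let $c,p_m,t_m,v_m$ be nonnegative, with $t:=t_1+t_2\le c\le\gamma$ and $v_m\le p_m$. Put*

$$q_m=p_m-v_m,\qquad R=c+p_1+p_2,\qquad R'=c-t+q_1+q_2 .$$

*Suppose that, for $m=1,2$:*

- *(a) $p_m\le E_m$ and $R\le E$;*
- *(b) $t_m+v_m\le b_m$ and $t+v_1+v_2\le b$;*
- *(c) $q_m\le\kappa E_m$;*
- *(d) either $t=c$, or $c-t+\max(p_1,p_2)\le E-\sqrt{ER'}$.*

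*Then $r_m=c+p_m$, $m=1,2$, is achievable in two rounds on either channel. If $t=v_1=v_2=0$, the only feedback is one bit, sent to both sensors.*

The protocol keeps the data and control phases and the compatible pairs of [1]. It adds an erasure test in the manner of [9], [10], and feeds back only selected digits. The use of rare high-energy retransmissions goes back to [12] and also appears in [11].

**Quantization.** Sensor $m$ rounds $U_m$ to the nearest point $u_m$ of the grid $e^{-nr_m}\mathbb Z\cap[-2n,2n]$. A pair of grid points $w=(w_1,w_2)$ is *compatible* if $|w_1-w_2|\le3ne^{-nc}$.

**Labels.** For $x<y$ define

$$\ell_{x,y}(z)=\lfloor ze^{ny}\rfloor \bmod \lceil n^2e^{n(y-x)}\rceil,$$

and put $\ell_{x,x}=0$. Sensor 1 uses the label $(\ell_{0,t_1},\ell_{c,c+v_1})$, and sensor 2 uses $(\ell_{t_1,t},\ell_{c,c+v_2})$. Two distinct compatible pairs are *twins* if their labels agree for both sensors.

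**Data phase.** Let $\tau=n^{1/3}$. Every grid point of each sensor has its own channel use. Sensor $m$ sends amplitude $\sqrt{nE_m}+2\tau$ at $u_m$ and zero elsewhere. Write $y_m(w_m)$ for the received modulus at $w_m$.

A compatible pair $w$ is *loud* if $y_m(w_m)>\sqrt{nE_m}+\tau$ for both $m$. The receiver *accepts* $\hat w$ if it is the only loud pair and every twin $w$ of $\hat w$ satisfies

$$\begin{aligned}y_m(w_m)&\le\sqrt{nq_m}+\tau&&\text{if }w,\hat w\text{ differ only in coordinate }m,\\ \sqrt{y_1(w_1)^2+y_2(w_2)^2}&\le\sqrt{nR'}+\tau&&\text{if they differ in both coordinates.}\end{aligned}\tag{11}$$

It returns the label of $\hat w_m$ to sensor $m$. If no pair is accepted, it returns fixed labels.

**Control phase.** Each sensor has one further channel use. It sends amplitude $n$ if the returned label differs from that of $u_m$, and zero otherwise. The receiver then sends one bit to both sensors. This bit requests a repeat if no pair was accepted or if either control output has modulus above $n/2$.

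**Second round.** If a repeat is requested, both sensors repeat the data phase with amplitude $n$, and the receiver picks the strongest position for each. Otherwise it outputs $\hat w$.

Appendix III analyzes this protocol and proves Theorem 3.

## VI. Asymptotic Optimality of the Protocol

**Theorem 4.**

1. *Fixed correlation. Let $\gamma=0$, and suppose that the channels are parallel or the feedback links are separate. The achievable region is*
$$r_m\le\min\{E_m,\ b_m+\kappa E_m\}\quad(m=1,2),\qquad r_1+r_2\le b+\kappa E .$$
2. *One sensor. With energy $nE$ and feedback entropy $nb$, each up to $o(n)$, the largest exponent is $\min\{E,b+\kappa E\}$.*
3. *High correlation. Let $r^*=\min\{E,b+\kappa E\}$ and $\gamma\ge r^*$. On either channel the achievable region is $r_1,r_2\le r^*$.*
4. *One bit, any correlation. Let $b=0$. On either channel the largest achievable $r_m$ is*
$$r_m^*=\min\{\gamma+\kappa E_m,\ \kappa E\},$$
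*and one feedback bit attains it.*

*Proof.* The converses follow from (2), (3), (5) and (10). With separate links, the sum constraint in part 1 follows from the individual constraints.

For achievability, we use Theorem 3 and the identity $E-\sqrt{E\cdot\kappa E}=\kappa E$. Parameters not mentioned are zero.

- For part 1, take $p_m=r_m$ and $v_m=(r_m-\kappa E_m)^+$.
- Part 2 follows from part 1 with $\rho=0$ on parallel channels. The second sensor is silent for the converse, and is simulated by the receiver for achievability.
- For part 3, take $c=r^*$ and $t=r^*-\kappa E$, split so that $t_m\le b_m$.
- For part 4, take $c=\min\{\gamma,\kappa E\}$ and $p_m=r_m^*-c$. ∎

The behaviour between the two extremes of correlation is different. Let $\gamma_0\approx0.1086$ be the root of $x+\kappa/2=1-\sqrt{x+\kappa}$.

**Corollary 1.** *Let $E_1=E_2$ and $b=0$. On either channel, $(r_1^*,r_2^*)$ is achievable if $\gamma\le\gamma_0E$ or $\gamma\ge\kappa E$. It is not achievable if $\kappa E/3<\gamma<\kappa E$.*

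*Proof.* For $\gamma\le\gamma_0E$, take $c=\gamma$, $p_m=\kappa E/2$ and $t=v_m=0$ in Theorem 3. For $\gamma\ge\kappa E$, use part 3 of Theorem 4. In the excluded range, $4r_m^*>\gamma+3\kappa E$, which violates (4). ∎

At $\gamma=\gamma_0E$ this gives $r_1+r_2-\gamma\approx0.491E>\kappa E$. So the last bound in (2) becomes false if $E$ is replaced by $b+\kappa E$, although the corresponding replacements in the first two bounds give (3) and (5).

**Corollary 2.** *Let $E_1=E_2$ and $b_1=b_2=b/2$, on either channel. Let $b^*(\gamma)$ be the infimum of the $b$ for which the symmetric boundary point $r_1=r_2=\min\{E,(\gamma+E)/2\}$ of (2) is achievable. Then $b^*(\gamma)\le\sigma E$ for all $\gamma$, with equality if $\gamma=0$ or $\gamma\ge E$. However,*

$$b^*(\sigma E)\le(\sigma-\gamma_0)E<0.51E .$$

*Proof.* Take $c=\min\{\gamma,E\}$, $p_m=p=(E-c)/2$ and $t_1=t_2$. If $p\ge\kappa E/2$, use $t=c$ and $v_m=p-\kappa E/2$. Otherwise use $t=\sigma E$ and $v_m=0$. Both choices satisfy Theorem 3 with $b=\sigma E$.

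Equality at the extremes follows from (5) and (3). At $\gamma=\sigma E$ we have $p=\kappa E/2$, and the choice $v_m=0$, $t=(\sigma-\gamma_0)E$ satisfies (a)–(d) with $b=t$. ∎

## VII. Numerical Results

For one sensor, write $D\approx e^{-\alpha\mathcal E/N_0}$. Theorem 4 gives the following values.

| Feedback | Optimal $\alpha$ | Protocol of [1] |
|---|---|---|
| one bit | 0.764 | – |
| $0.5\,\mathcal E/N_0$ nats | 1.764 | 1 |
| $\sigma\,\mathcal E/N_0$ nats or more | 2 | – |

For two sensors, take $E_1=E_2=\frac12$, $b=0$ and $r_1=r_2=r$. Theorems 3 and 1 place the largest $r$ in the range

$$\min\left\{\gamma+\tfrac\kappa2,\ 2-\sqrt{3-\gamma}\right\}\le r\le\min\left\{\gamma+\tfrac\kappa2,\ \tfrac{\gamma+3\kappa}4\right\}$$

for $\gamma\le\kappa$. For larger $\gamma$ it equals $\kappa$.

| $\gamma$ | Achieved | New converse | Converse (2) |
|---|---|---|---|
| 0 | 0.191 | 0.191 | 0.500 |
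| 0.1 | 0.291 | 0.291 | 0.550 |
| 0.2 | 0.327 | 0.336 | 0.600 |
| 0.3 | 0.357 | 0.361 | 0.650 |
| 0.4 | 0.382 | 0.382 | 0.700 |

The gap is largest at $\gamma=\kappa/3$, where it is below 0.014.

## VIII. Conclusion

For one sensor, each nat of feedback buys one nat of resolution. This holds from $\kappa\mathcal E/N_0$ nats of resolution, reached with a single bit, up to Goblick's limit. Highly correlated sensors can pool both their energy and their feedback. At fixed correlation on parallel channels, they can only divide the feedback between them.

Two problems remain open: the full region at intermediate correlation, and the sum channel with shared feedback at fixed correlation. The protocol, like that of [1], uses a bandwidth exponential in the energy.

## IX. Appendix

### A. Appendix I: Proof of Lemma 1

We draw a second value of $\Omega$ from the observer's posterior and measure how well it explains the receiver's observation. A large posterior variance of $X$ makes this rival easy to reject. It also forces the rival's value of $U$ to lie far from the estimate. The two effects cancel because $1-\sigma=\sigma^2$.

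Step 1 resembles the density-restoring partitions of [15]. Step 2 is an exponential, discrete-time form of the relation between information and causal estimation error [13]. It uses the following inequality, proved by the standard monotone transport argument (compare [14]).

**Lemma 2.** *Let $g(v)=\pi^{-1/2}e^{-v^2}$, and let $q$ be a positive continuous probability density. Let $\Psi_q$ be the increasing map that carries $q$ to $g$. For all real $x$ and $\epsilon\in(0,1)$,*

$$\int g(v-x)\left(\frac{q(v)}{g(v-x)}\right)^{\epsilon}e^{\epsilon(1-\epsilon)(v-\Psi_q(v)-x)^2}\,dv\le1 .$$

*Proof.* We have $q=g(\Psi_q)\Psi_q'$. Put $z(v)=(1-\epsilon)(v-x)+\epsilon\Psi_q(v)$. Completing the square shows that the integrand equals $g(z)(\Psi_q')^\epsilon$. Finally, $(\Psi_q')^\epsilon\le1-\epsilon+\epsilon\Psi_q'=z'$. ∎

We have $D\le1$, and $D>0$ by (7). Set

$$d=2+\left\lceil\sqrt{\ln(1/D)}\right\rceil,\qquad\lambda=d\ln2,\qquad\eta=d^{-2}.$$

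Then $\ln D\ge-d^2\ge-2\lambda d$. The *level-$k$ cells* are the dyadic subintervals of $[0,1)$ of length $e^{-k\lambda}$. Let $J_k$ be the level-$k$ cell containing $U$.

**Step 1: spreading the posterior.** Starting with $k=0$, give the observer answers to the following questions. While $k<d$ and some level-$(k+1)$ cell has probability above $\eta$, given $T$ and the previous answers, ask whether $U$ lies in the first such cell. After a yes, increase $k$ by one. Each no eliminates a cell, so the procedure stops.

Let $A$ be the answer string, $L$ the final value of $k$, and $\Theta=(T,A)$. Then $\Theta$ determines $L$ and $J_L$. If $L<d$, every level-$(L+1)$ cell has probability at most $\eta$ given $\Theta$.

An answer with yes-probability $p>\eta$ has entropy at most $p\ln(e/p)\le p\ln(e/\eta)$. The expected sum of these probabilities is the expected number of yes answers, which is at most $d$. So $H(A\mid T)\le d\ln(ed^2)$, and

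$$I(\Omega;\Theta)\le G:=I(\Omega;T)+d\ln(ed^2).\tag{12}$$

Put $M=\mathbb E\|X-\mathbb E[X\mid\Theta]\|^2$.

**Step 2: resolution against posterior variance.** Fix $k\in\{0,\dots,d\}$. Let $q_i$ be the conditional density of $V_i$ given $(J_k,V^{i-1},F^{i-1})$. It is a mixture of translates of $g$, so it is positive and continuous. Define

$$\xi_{k,i}=V_i-\Psi_{q_i}(V_i),\qquad\imath_k=\ln\frac{p(T\mid\Omega)}{p(T\mid J_k)},\qquad\Gamma_k=(1-\epsilon)\|\sigma X-\xi_k\|^2-\imath_k .$$

Factor $e^{\epsilon\Gamma_k}$ in the order $V_1,F_1,V_2,F_2,\dots$, and condition each factor on $\Omega$ and the earlier entries of $T$.

- The conditional density of $V_i$ is $g(\cdot-\sigma X_i)$. By Lemma 2, its factor has conditional mean at most 1.
- The factor for $F_i$ is the $\epsilon$-th power of a likelihood ratio with mean at most 1. By Jensen's inequality, it also has conditional mean at most 1.

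Thus $\mathbb Ee^{\epsilon\Gamma_k}\le1$. Summing over $k$ gives $\mathbb Ee^{\epsilon\Gamma_L}\le d+1$, and so $\mathbb E\Gamma_L\le\epsilon^{-1}\ln(d+1)$.

Let $\mu$ be the conditional law of $U$ given $T$. By Bayes' rule,

$$\imath_k=\imath_0-k\lambda-\ln\mu(J_k).$$

Given $T$, the realized answers imply $U\in J_L$, so $\mu(J_L)\ge P(A\mid T)$. Since $\mathbb E\imath_0=I(\Omega;T)$, it follows that $\mathbb E\imath_L\le G-\lambda\mathbb EL$.

Moreover, $\xi_L$ is a function of $\Theta$, so $\mathbb E\|\sigma X-\xi_L\|^2\ge\kappa M$. Together these bounds give

$$\lambda\,\mathbb EL+(1-\epsilon)\kappa M\le G+\epsilon^{-1}\ln(d+1).\tag{13}$$

**Step 3: the rival.** Draw $\Omega'$ from the conditional law of $\Omega$ given $\Theta$, conditionally independently of everything else. Put $X_i'=x_i(\Omega',F^{i-1})$ and $\Delta=X-X'$. Then $\mathbb E\|\Delta\|^2=2M$.

The pairs $(\Omega',\Theta)$ and $(\Omega,\Theta)$ have the same law. Hence $V-\sigma X'=Z+\sigma\Delta$ has the law of $Z$. Equating second moments gives

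$$2\,\mathbb E\langle Z,\Delta\rangle=-\sigma\,\mathbb E\|\Delta\|^2 .$$

The density of $Y$ given $(\Omega,S)=(\omega,s)$ is

$$w(y\mid\omega,s)=\prod_i g\big(y_i-x_i(\omega,f^{i-1})\big),$$

where the feedback $f$ is determined by $(y,s)$ alone. Therefore

$$\mathbb E\ln\frac{w(Y\mid\Omega,S)}{w(Y\mid\Omega',S)}=\mathbb E\big[\|Z+\Delta\|^2-\|Z\|^2\big]=2(1-\sigma)M=2\kappa M .$$

The density of $P_{\Omega O}$ relative to $P_\Omega\times P_O$ is $w(y\mid\omega,s)/p(y\mid s)$, which is positive. Also $I(\Omega';O)\le I(\Omega';\Theta)\le G$, by data processing and (12). Consequently

$$\begin{aligned}\mathrm{KL}(P_{\Omega'O}\,\|\,P_{\Omega O})&=I(\Omega';O)-I(\Omega;O)+2\kappa M\\&\le G-I(\Omega;O)+2\kappa M .\end{aligned}\tag{14}$$

**Step 4: the rival's error.** Let $U'$ be the value of $U$ at $\Omega'$, and put $\psi=(U'-\hat U)^2+D$. The same function has mean $2D$ under $P_{\Omega O}$. The Donsker–Varadhan inequality gives

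$$\mathbb E\ln\psi\le\ln(2D)+\mathrm{KL}(P_{\Omega'O}\,\|\,P_{\Omega O}).\tag{15}$$

We always have $\ln\psi\ge\ln D\ge-d^2$. If $L=d$, this implies $\ln\psi\ge-2\lambda L$.

If $L<d$, the open interval of length $e^{-(L+1)\lambda}$ centred at $\hat U$ meets at most two level-$(L+1)$ cells. Given $(\Theta,O)$, it therefore contains $U'$ with probability at most $2\eta$. Since $2\eta d^2=2$, the two cases yield

$$\mathbb E\ln\psi\ge-2\lambda(\mathbb EL+1)-\ln4-2 .\tag{16}$$

Combining (14)–(16), and then using (13),

$$\begin{aligned}\ln\frac1D+I(\Omega;O)&\le G+2(\lambda\,\mathbb EL+\kappa M)+2\lambda+\ln8+2\\&\le\frac3{1-\epsilon}I(\Omega;T)+O_\epsilon(d\ln d).\end{aligned}$$

As $d\le3+\sqrt{\ln(1/D)}$, the last term is at most $\epsilon\ln(1/D)+C_\epsilon$. ∎

### B. Appendix II: The variable $U_0$

For Gaussian sources, write $U_m=\sqrt\rho\,U_0+\sqrt{1-\rho}\,W_m$, with $U_0,W_1,W_2$ independent and standard normal. The conditional densities are at most $(2\pi(1-\rho))^{-1/2}\le(1-\rho^2)^{-1/2}$, which gives (8).

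In the uniform model, $(U_1,U_2)$ is uniform on an open parallelogram. The maximal dyadic squares contained in it form a partition. Let $U_0$ be the square containing the pair, and let $a$ be its side. Given $U_0$, the samples are independent and uniform, with density $\beta=1/a$.

The parent square is not contained in the parallelogram. So $2\sqrt2\,a$ is at least the distance from the pair to the boundary, and

$$2\sqrt2\,a\ge\sqrt{(1-\rho^2)/2}\ \min\{\sqrt3-|U_1|,\ \sqrt3-|U_2'|\}.$$

The logarithm of the minimum is integrable, and its law does not depend on $\rho$. This proves (8). ∎

### C. Appendix III: Proof of Theorem 3

Write $\lesssim$ for an inequality up to a factor polynomial in $n$. Sensor $m$'s label takes $\lesssim e^{n(t_m+v_m)}$ values, so (b) gives the feedback constraints. If $t=v_1=v_2=0$, the labels are constant.

Outside an event of probability at most $4e^{-n^2/2}$, we have $|U_1|,|U_2'|\le n$. Then $|U_1-U_2|\le2n\sqrt{1-\rho^2}$. Hence, for large $n$, the true pair $u$ is compatible and $|U_m-u_m|\le e^{-nr_m}$. By the Cauchy–Schwarz inequality, the exceptional event contributes a superexponentially small amount to the distortion. We fix samples outside it.

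**Counting.** For large $n$, the size of the modulus ensures that

$$\ell_{x,y}(z)=\ell_{x,y}(z'),\quad|z-z'|=O(ne^{-nx})\quad\Longrightarrow\quad|z-z'|=O(ne^{-ny}).\tag{17}$$

Let $w,w'$ be twins. Apply (17) to $\ell_{0,t_1}$ in the first coordinate, pass to the second coordinate by compatibility, and apply (17) to $\ell_{t_1,t}$. Using compatibility once more,

$$|w_m-w_m'|=O(ne^{-nt}),\qquad m=1,2 .\tag{18}$$

If the twins are within $O(ne^{-nc})$ in one coordinate, they are so in both. Their private labels then give

$$|w_m-w_m'|=O(ne^{-n(c+v_m)}),\qquad m=1,2 .\tag{19}$$

In particular, (19) holds if they share a coordinate or if $t=c$.

There are $\lesssim e^{nR}$ compatible pairs, and $\lesssim e^{np_m}$ of them differ from $u$ only in coordinate $m$. By (19), $\lesssim e^{nq_m}$ of the latter are twins of $u$.

In total, $u$ has $\lesssim e^{nR'}$ twins. To see this, cut the range (18) of their first coordinates into $\lesssim e^{n(c-t)}$ intervals of length $e^{-nc}$. By (19), each interval accounts for $\lesssim e^{n(q_1+q_2)}$ twins.

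**Energy.** The norm of one complex noise coordinate exceeds $x$ with probability $e^{-x^2}$. For two coordinates, the probability is $(1+x^2)e^{-x^2}$. The true pair can fail to be accepted in three ways.

- It is not loud. This has probability at most $2e^{-\tau^2}$.
- Another pair is loud. This has probability $\lesssim\big(\sum_me^{n(p_m-E_m)}+e^{n(R-E)}\big)e^{-\tau^2}$, which is $\lesssim e^{-\tau^2}$ by (a).
- A twin violates (11). By the twin counts, this has probability $\lesssim e^{-\tau^2}$.

Each control decision is wrong with probability at most $e^{-n^2/4}$. So a sensor transmits after the first data phase with probability $\lesssim e^{-\tau^2}$, and it then spends at most $2n^2$. Its mean energy is

$$(\sqrt{nE_m}+2\tau)^2+o(1)=nE_m+o(n).$$

**Distortion.** An error in the control phase or the second round has probability at most $e^{-n^2/4+O(n)}$, which is negligible. Without such an error, the output differs from $u$ only if a twin of $u$ is accepted. In that event the twin is loud, while $u$ passes test (11). In the coordinates where the two pairs differ, these conditions involve different channel uses and are independent.

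A twin differing only in coordinate $m$ is therefore accepted with probability

$$\lesssim e^{nq_m}\,e^{-nE_m}\,e^{-n(\sqrt{E_m}-\sqrt{q_m})^2}=e^{-2n(E_m-\sqrt{E_mq_m})}\le e^{-2nq_m},$$

where the last step uses (c). By (19), this contributes $\lesssim e^{-2n(c+v_m+q_m)}=e^{-2nr_m}$ to $D_m$. The other coordinate is correct.

A twin differing in both coordinates is accepted with probability

$$\lesssim e^{nR'}\,e^{-nE}\,e^{-n(\sqrt E-\sqrt{R'})^2}=e^{-2n(E-\sqrt{ER'})}.$$

If $t<c$, then (18) and (d) bound its contribution to $D_m$ by $\lesssim e^{-2nr_m}$. If $t=c$, then $R'\le\kappa E$ by (c), so $E-\sqrt{ER'}\ge\kappa E\ge q_m$, and (19) gives the same bound.

Adding the quantization error yields $D_m\lesssim e^{-2nr_m}$. ∎
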